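# Short Cutting-Plane Proofs Cannot Approximate the Flow Program for Disjoint Paths in a Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the standard arc-flow zero-one program for connecting as many as possible of $k\ge2$ terminal pairs by node-disjoint paths in the $n\times n$ grid. The terminals are evenly spaced on two opposite sides, in opposite orders, so any two paths cross and the optimum is 1. We show that, once $n/k$ exceeds a constant, every branch-and-cut proof that the optimum is smaller than $k$ has size at least $2^{(n/k)^\delta}$, for an absolute constant $\delta>0$. Gomory–Chvátal cuts, split cuts and branching on general disjunctions are allowed, with unbounded coefficients. Thus, on a grid with $N$ nodes, proofs of polynomial size leave a gap of $\sqrt N/\mathrm{polylog}\,N$ in this program, whereas its linear relaxation alone has gap $O(\sqrt N)$. The same argument gives a $2^{n^{\Omega(1)}}$ cutting-plane lower bound for the $st$-connectivity formulas, a discrete form of the Jordan curve theorem.

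*Key words:* Cutting planes, branch-and-cut, disjoint paths, interpolation, Jordan curve theorem

## 1. Introduction

An algorithm that stops with a guarantee on the quality of its solution has proved a bound on the optimum. If it works by cutting and branching, one can ask how long this proof must be. An answer limits all such algorithms without any hypothesis from complexity theory. Most known answers concern programs that are random or are built to suit the lower bound method. Here we obtain one for a textbook program on a plain grid, whose optimum can be read off a picture.

Let $Ax\le b$ be a rational system. A *split* is a pair of inequalities $a^Tx\le a_0$ and $a^Tx\ge a_0+1$ with integral $a$ and $a_0$. Every integer point lies on one of its two sides. A *split cut* is an inequality that holds for all solutions of the system on either side. Gomory–Chvátal cuts and lift-and-project cuts are special cases.

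Following Bonet, Pitassi and Raz [4], Pudlák [21] proved an exponential lower bound for Gomory–Chvátal proofs of the clique-coloring principle. Dash [8] extended it to split cuts, and Gläser and Pfetsch [14] to branching on arbitrary splits. Jukna and Schnitger [17] showed that cutting planes cannot even approximate the clique-coloring program. They pointed out that such results leave natural optimization problems untouched, and named maximum independent set as an example. Later lower bounds cover random formulas of logarithmic width [11, 15], formulas composed with gadgets [12], a binary encoding of the clique problem [9], and Lovász–Schrijver proofs [23].

We pursue the concern of [17] for another natural problem, disjoint paths.

**Note.** A *branch-and-cut proof* of integer infeasibility is a binary tree in which every inner node branches on a split, and the linear system at every leaf is infeasible. Its *size* is the number of leaves. This is the stabbing planes system [2]. It can add a split cut at the cost of two leaves: make the left side of the cut integral, branch on the rounded cut itself, and dispose of the violating side by the split that justifies it. Hence it contains the proofs considered in [8, 17, 21].

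### 1.1. Our result

Given a graph and terminal pairs $(s_1,t_1),\dots,(s_k,t_k)$, the *flow program* for node-disjoint paths has a zero-one variable $y_c$ for each pair $c$. It also has zero-one variables $x^c_{uv}$ and $x^c_{vu}$ for each pair $c$ and each edge $uv$. It reads

$$\text{maximize}\quad y_1+\dots+y_k \tag{1}$$

subject to the following constraints for all nodes $v$ and pairs $c$:

$$\sum_u x^c_{vu}-\sum_u x^c_{uv}=\big([v=s_c]-[v=t_c]\big)\,y_c, \tag{2}$$

$$\sum_{c}\Big([v=s_c]\,y_c+\sum_u x^c_{uv}\Big)\le 1. \tag{3}$$

As usual, an integral flow may contain cycles besides its path.

Let $P_{n,k}$ be this program on the grid $[n]\times[n]$, with
$$s_c=(1,\;c\lfloor n/k\rfloor),\qquad t_c=(n,\;(k+1-c)\lfloor n/k\rfloor).$$
Any two pairs alternate along the boundary, so the optimum is 1. Instances of this kind are the classical integrality gap examples for disjoint paths [13].

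Our bound permits many more initial inequalities than (2) and (3). A *loose routing* is a zero-one vector with all $y_c=1$ in which every commodity, taken by itself, consists of a directed $s_c$–$t_c$ path and directed cycles of length at least three, all node-disjoint. A *collision* is a node used by two commodities. An inequality is *$q$-local* if there is a set of at most $q$ nodes such that the inequality holds for every loose routing with no collision in that set. All constraints of the flow program are 1-local, and so is $\sum_c y_c\ge k$.

**Theorem 1.** *There are constants $\delta>0$ and $b_0$ such that, for all $k\ge2$ and $n\ge b_0k$, every branch-and-cut proof that $P_{n,k}$ has no integral solution with $\sum_c y_c\ge k$ has size at least $2^{(n/k)^\delta}$. This remains true if any $(n/k)^\delta$-local inequalities are added to the initial system.*

For $k=n^{1-\varepsilon}$ the bound is $2^{n^{\varepsilon\delta}}$, and for $k=n/(\log n)^{2/\delta}$ it is still $n^{\Omega(\log n)}$. So polynomial-size proofs cannot distinguish the optimum 1 from $\sqrt N/\mathrm{polylog}\,N$, where $N=n^2$. This is best possible up to the logarithmic factors, because the linear relaxation has gap $O(\sqrt N)$ in every $N$-node graph [18]. For comparison, conditional hardness results for disjoint paths in grids [7] need elaborate placements of the terminals.

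The essential case is that of two pairs. The *$st$-connectivity formula* has a red and a blue variable for every edge of the $n\times n$ grid. Its clauses say that:

- two opposite corners have red degree 1, and all other nodes have red degree 0 or 2;
- the same holds in blue for the other two corners;
- no node meets both colors.

Buss [5] showed that these formulas have polynomial-size Frege refutations, but no short ones of bounded depth. His lower bound comes from the pigeonhole principle, which is easy for cutting planes. We know of no earlier superpolynomial cutting-plane lower bound for these formulas.

**Theorem 2.** *Under the usual translation of clauses into inequalities, every branch-and-cut refutation of the $st$-connectivity formula has size $2^{n^{\Omega(1)}}$.*

We use interpolation, which divides the variables between two players, Alice and Bob. Giving one color to each player is useless, because connectivity has small monotone circuits. Instead, Alice leads the red flow through many switches in a secret arrangement. Bob gives her possible routes heights and draws the blue flow as contour lines.

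The difficulty is that two possible routes which cross in the plane cannot have independent heights. We overcome it with a crossing that has three lanes in each direction, in which Alice controls a few blue arcs. The open lane in either direction is uniformly random, and only the two together reveal the difference in height. Alice must guess her lanes. The number of guesses is far larger than the exponent we are proving, so the lower bound has to be independent of that number.

## 2. Tools we use

We need an interpolation theorem and a lower bound for one two-player problem. Both are proved in the Appendix.

Let $A$ and $B$ be finite sets, the inputs of Alice and Bob. A *comparison* is a set of the form $\{(\alpha,\beta):\varphi(\alpha)\le\psi(\beta)\}$, with real functions $\varphi$ and $\psi$. A *refutation* is a sequence of comparisons, called lines, ending with the empty set. Every line either is an axiom or contains the intersection of at most two earlier lines.

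If integer vectors $x(\alpha,\beta)=u(\alpha)+v(\beta)$ are given, every linear inequality in $x$ defines a comparison. The following is a version of the theorem of Gläser and Pfetsch [14].

**Theorem 3.** *Let the vectors $x(\alpha,\beta)$ lie in an affine space of dimension $d$, and put $t=\lceil\log_2(|A|+1)\rceil$. If a system has a branch-and-cut proof of size $T$, then the comparisons defined by its inequalities have a refutation with at most $(2d+2)\,T^{1+\log_2(t+2)}$ lines.*

We now describe the two-player problem. Fix a large integer $w$ and put
$$g=2w^{12},\qquad M=g^2,\qquad m=w^{13},\qquad \ell=28w.$$

*The digraph.* The points of $[g]^2$ are called *positions*, and their distances are measured in the maximum norm. Give each position $(i,j)$ four half-edges. If $i+j$ is even, the horizontal ones are incoming and the vertical ones outgoing. Otherwise it is the other way round. Join the half-edges as in the grid, and join the $g$ half-edges left over on each side in consecutive pairs.

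Incoming and outgoing edges now alternate around every position. Number them $1,2,3,4$ counterclockwise, with 1 and 3 incoming. Finally, cut one edge of the outer face in two. The half that enters a position is the *source edge*, the other half is the *sink edge*, and the two positions involved are *special*. Call the result $D$.

A *labeling* gives each edge of $D$ a label 0 or 1, with 0 on the source edge and 1 on the sink edge. A *state* is one of the six vectors $\sigma\in\{0,1\}^4$ with $\sigma_1+\sigma_3=\sigma_2+\sigma_4$. A labeling is *balanced* at a position if the four labels there form a state. No labeling is balanced everywhere.

A *window* is an $\ell\times\ell$ square of positions. An assignment $\rho$ of states to some positions is *admissible* if, for every window, some labeling agrees with all of $\rho$ and is balanced throughout the window.

*The inputs.* A *switch game* has $M$ switches and a set of crossings.

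- Alice's input $\alpha$ consists of a bijection $\pi$ from positions to switches and, for each crossing $X$, a *track* $\tau_X\in[m]$ and a *guess* $\gamma_X\in\mathbb Z_3^m$.
- Bob's input $\beta$ consists of a state for each switch and a matrix $\Omega_X\in\mathbb Z_3^{m\times m}$ for each crossing.

For each $X$ the game specifies a *direction* $d_X\in\{1,2\}$, which may be any function of $\pi$. It also specifies a *shift* $\Delta_X\in\{-1,0,1\}$, which may be any function of Bob's states. The *key* of track $\tau$ in direction 1 is row $\tau$ of $\Omega_X$. Its key in direction 2 is column $\tau$, with $\Delta_X$ subtracted from every entry. For uniform $\beta$ we therefore have:

> $(*)$ If one direction is selected at every crossing, all keys in the selected directions are uniform, mutually independent, and independent of the states.

The *atoms* of $\alpha$ are the pairs $(p,\pi(p))$ and the tuples $(X,d_X,\tau_X,\gamma_X)$. A *term* is a set $K$ of atoms of some $\alpha$, and we then write $K\subseteq\alpha$. The input $\beta$ *accepts* $K$ if two conditions hold:

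- giving each position in $K$ the state of its switch yields an admissible assignment;
- every guess in $K$ equals the key of its track in its direction.

A comparison $L$ *has witnesses* if every $\alpha$ contains a term $K$ of at most $w$ atoms such that $(\alpha,\beta)\in L$ whenever $\beta$ accepts $K$.

**Theorem 4.** *Fix $C$ and let $w$ be sufficiently large. In a switch game with at most $w^C$ crossings, every refutation whose axioms have witnesses has more than $2^w$ lines.*

## 3. Proof of Theorems 1 and 2

Consider a rectangular grid with two pairs. The red pair goes from the lower left to the upper right corner, and the blue pair from the upper left to the lower right corner.

**Claim 5.** *There is a constant $C$ such that the following holds for all large $w$. If both sides of the grid are at least $w^C$, there are a switch game with at most $w^C$ crossings and loose routings $x(\alpha,\beta)$ such that:*

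1. *every coordinate of $x(\alpha,\beta)$ depends on $\alpha$ only or on $\beta$ only;*
2. *for every node $v$ and every $\alpha$, there is a term $K\subseteq\alpha$ of at most two atoms such that $v$ is not a collision whenever $\beta$ accepts $K$.*

*Proof.* Throughout, "polynomial" means polynomial in $w$.

*Step 1: drawing every arrangement.* We build a plane graph $\Lambda$ of polynomial size. It contains the switches as vertices of degree four, with edges numbered counterclockwise, and two vertices $s,t$ of degree one on the outer face. For every $\pi$ it will contain a subdivision of $D$ in which $p$ is represented by $\pi(p)$, the edge numbers are respected, and the source and sink edges end at $s$ and $t$. This is in the spirit of a theorem of Pach and Wenger [20], and has a short direct proof.

Draw $D$ with polygonal curves, placing the positions at polynomially bounded integer points with distinct ordinates. In the square of side $1/2$ around each position, let the drawing be the same numbered, axis-parallel cross. Outside these squares keep distinct edges an inverse polynomial apart. Outside a region of polynomial diameter, let the drawing consist of the two opposite rays of the horizontal axis, representing the source and sink edges.

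Put switch $j$ at $(j,0)$. A shear $(x,y)\mapsto(x+f_1(y),y)$ moves the square of every $p$ to abscissa $\pi(p)$. A second shear $(x,y)\mapsto(x,y+f_2(x))$ then moves it to ordinate 0. We choose $f_1,f_2$ piecewise linear and constant across each square, with polynomially bounded values, slopes and supports. Distances change by at most a polynomial factor. Hence we may take for $\Lambda$ a polynomially fine grid in a polynomially large rectangle, with the interior of each switch square replaced by its cross and with $s,t$ attached on the axis. Following each curve by a nearby grid path gives the subdivision.

Call $s$, $t$ and the neighbors of the switches *ports*. The *exits* are $s$ and the ports on edges 2 and 4. The other ports are *entries*. The edges of $D$ are represented by disjoint paths from exits to entries, which we call *wires*.

*Step 2: one layer for each exit.* Call a vertex *plain* if it is neither a port nor a switch. For each exit $u$, make a copy $z^u$ of every plain vertex $z$. *Layer $u$* consists of:

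- the copies of all edges between plain vertices;
- an edge $uz^u$ for every plain neighbor $z$ of $u$;
- an edge $z^uv$, called a *link*, for every entry $v$ and every plain neighbor $z$ of $v$.

Keep the switches, the ports and the edges between them, and discard the plain originals. Draw all edges straight. Place the copies in general position, so close to their originals that any subgraph using at most one copy of each vertex has no crossing.

Alice moves each wire into the layer of its exit. The drawing has polynomially many crossings, and these are the crossings of the game. At each crossing $X$, order the two edges. Alice uses at most one of them. Let $d_X$ say which, with $d_X=1$ if she uses neither.

Bob's states give the ports *levels*. Port $s$ has level 1, port $t$ has level 2, and port $i$ of a switch in state $\sigma$ has level $1+\sigma_i$. A layer has the level of its exit. Let $\Delta_X$ be the level of the first edge's layer minus that of the second.

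*Step 3: lanes.* In a small disk around each crossing $X$, let both edges branch into $m$ parallel tracks and merge again. Around each of the resulting $m^2$ crossings, let both tracks branch into three *lanes*, indexed by $\mathbb Z_3$, and merge again. Turn the point where lane $i$ of the first track meets lane $j$ of the second into a vertex, called a *bridge*. Its *offset* is the number $e\in\{-1,0,1\}$ congruent to $i-j$. We obtain a plane graph $\Gamma$.

If Alice passes $X$, she takes track $\tau_X$, chooses her $m$ lanes according to $\gamma_X$, and goes straight through the bridges. Where tracks $a$ and $b$ cross, Bob declares *open* lane $\Omega_X(a,b)$ of the first track and lane $\Omega_X(a,b)-\Delta_X$ of the second. Thus the key of a track lists its open lanes, and two open lanes meet at a bridge of offset $\Delta_X$.

Bob now gives every half-edge of $\Gamma$ a *height* in $\{0,1,2,3\}$.

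- At a bridge of offset $e$, the two half-edges of the first lane get a common height $h$, and those of the second get $h-e$. He chooses $h$ so that an open lane gets the level of its layer. When both lanes are open, the two requirements agree. When neither is open, he takes $h=2$.
- At a port, all half-edges get the level of the port. At a switch, each half-edge gets the level of the adjacent port.
- At any other vertex, all half-edges get the level of the layer.

An edge is *blocked* if its two halves have different heights. A blocked edge either lies on a lane that is not open, or is the last edge of a link from a layer to an entry of a different level.

*Step 4: the two flows.* Replace each edge of $\Gamma$ by a band of seven parallel strands. The middle strand is red, and each side has three blue strands, numbered $1,2,3$ outwards. Red flow follows Alice's wires. On a half-edge of height $h$, blue flow uses strands $1,\dots,h$ on both sides, directed so that the middle of the band is on its left.

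A *box* is a constant-size piece of grid in which every non-crossing partial pairing of the entering strands can be realized by disjoint paths. We connect the strands as follows.

(a) *Vertices other than $s$, $t$, switches and bridges of nonzero offset.* Join the red strands by a tree of maximum degree three. Around each corner between consecutive bands, join blue strands with equal numbers. All heights at the vertex agree, so blue flow is conserved.

(b) *Bridges of offset $\pm1$.* Two opposite arms are higher by one than the other two, and the offset alone determines which. Say the high arms point west and east. Around each corner, join strands 2 and 3 of the high arm to strands 1 and 2 of the low arm. Strand 3 of a low arm is never used.

The four red strands and the four innermost blue strands of the high arms enter a box operated by Alice. These blue strands are used for every $\beta$. Flow enters at the southwest and northeast, and leaves at the northwest and southeast. To let red pass between north and south, Alice joins southwest to northwest and northeast to southeast. Otherwise she joins southwest to southeast and northeast to northwest, which lets red pass between west and east. Both pairings are non-crossing.

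(c) *Switches.* All strands enter a box operated by Bob. The four red strands are used for every $\alpha$, in fixed directions. In every state, the two incoming bands can be paired with the two outgoing bands so that paired bands have equal heights. Paired bands are adjacent, so Bob can join them strand by strand without crossings.

(d) *Midpoints of edges.* The band passes through a box. Fix seven disjoint paths that continue the seven strands. Red flow always uses the middle path. If the edge is not blocked, blue flow uses the fixed paths too.

Suppose the heights are $h>h'$. On the higher half, Bob joins the two strands numbered $i$ to each other for $i\le h-h'$. He continues strand $h-h'+i$ as strand $i$ of the lower half for $i\le h'$. He realizes this pairing by disjoint paths, ignoring the red path.

(e) *Terminals.* The red strands at $s$ and $t$ end in the red terminals. The heights at $s$ and $t$ are always 1 and 2. Cut the unused strands short. Join the two strands numbered 1 at $s$ to the two strands numbered 2 at $t$, by one path above the drawing and one below it. The directions of flow match. The two strands numbered 1 at $t$ end in the blue terminals. The four terminals then lie on the outer face in alternating order.

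We have built a plane graph of polynomial size and maximum degree four. In it, each color forms a path between its terminals together with disjoint cycles. Red arcs depend only on $\alpha$, except in the boxes of (c), where they depend only on $\beta$. Blue arcs depend only on $\beta$, except in the boxes of (b), where they depend only on $\alpha$.

Such a graph has a subdivision with the same embedding in a grid of polynomial side [24]. After refining and enlarging that grid, we can join the terminals to its corners by disjoint paths through the outer face. Inserting rows and columns gives any larger rectangle. This proves part 1.

A collision can occur only in the box (d) of a blocked edge used by Alice. If the edge lies on a lane of a crossing $X$, let $K$ consist of her atom for $X$. When $\beta$ accepts it, all her lanes there are open. If the edge ends a link, her wire represents an edge of $D$. Let $K$ consist of the atoms of the one or two positions on that edge of $D$. When $\beta$ accepts them, their states agree with a labeling, so the exit and entry of the wire have equal levels. In both cases the edge is not blocked. In all other cases take $K=\emptyset$. ∎

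*Proof of Theorem 1.* Put $b=\lfloor n/k\rfloor$, and let $w$ be the largest integer with $w^C\le b$. Divide the first $kb$ columns into $k$ strips of $b$ columns. Run the commodities from left to right along rows $b,2b,\dots,kb$. In odd strips exchange the commodities in rows $b$ and $2b$, in rows $3b$ and $4b$, and so on. In even strips exchange those in rows $2b$ and $3b$, and so on. After $k$ strips their order is reversed.

Each exchange joins the opposite corners of its own $b\times(b+1)$ subgrid. Put the same routing $x(\alpha,\beta)$ from Claim 5 into all these subgrids. We get loose routings of all $k$ pairs. They have the form $u(\alpha)+v(\beta)$ and lie in an affine space of dimension $O(b^2)=w^{O(1)}$.

By part 2 of the claim, every $(w/2)$-local inequality defines a comparison with witnesses. Also $\log|A|=w^{O(1)}$. For a proof of size $T$ from such inequalities, Theorems 3 and 4 give
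$$2^w<w^{O(1)}\,T^{O(\log w)}.$$
Hence $\log T=\Omega(w/\log w)$. Since $w=\Omega((n/k)^{1/C})$, the theorem follows for small $\delta$ and large $b_0$. ∎

*Proof of Theorem 2.* Substitute $x^1_{uv}+x^1_{vu}$ for the red variable of the edge $uv$, and likewise for blue. Splits remain splits, and all clauses and variable bounds become 1-local inequalities. Apply Claim 5 to the whole grid and argue as above. ∎

## 4. Conclusion

In the flow program, short branch-and-cut proofs cannot establish that two paths joining opposite corners of a grid must meet. As a result, they leave nearly the whole worst-case integrality gap in place.

Products of variables remove the difficulty for two pairs. Take $y_1=y_2=1$, with red going from $(1,1)$ to $(n,n)$ and blue joining the other corners. Shift the blue flow by $(1/3,1/3)$ and count its crossings with the red flow, with signs. This count is a bilinear form involving only red and blue arcs that share a node. It is constant, equal to $1$ or $-1$, on the real solutions of (2) whose blue arcs at $(n,n)$ vanish. One round of the Lovász–Schrijver procedure forces all these products to zero, and so refutes the system. Thus lower bound methods that also cover Lovász–Schrijver proofs, such as [23], do not apply to it. That cutting planes cannot polynomially simulate those proofs was first shown by Oliveira and Pudlák [19].

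Two limitations remain. Our $\delta$ is very small, and the true bound for two pairs may be $2^{\Omega(n)}$. Also, our routings contain cycles, so Theorem 1 does not cover formulations that forbid detached cycles by subtour elimination constraints.

## 5. Appendix: Proofs of Theorems 3 and 4

### 5.1. Proof of Theorem 3

At a leaf, Helly's theorem gives at most $d+1$ inequalities with no common solution in the affine space. These and the partial sums of a Farkas combination form a refutation with at most $2d+2$ lines.

Now let $N=\{f(\alpha)\le f'(\beta)\}$ be a comparison. Suppose that some axioms, together with the complement of $N$, have a refutation with $S$ lines. We derive $N$ from those axioms in at most $(t+2)S$ lines.

Passing to ranks among the values of $f$, assume that $f$ and $f'$ are $t$-bit integers. Let $f_j,f'_j$ consist of their first $j$ bits, and put $N_j=\{f_j\le f'_j\}$. Then $A\times B=N_0\supseteq\dots\supseteq N_t=N$. For a comparison $L=\{\varphi\le\psi\}$ define
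$$L^{(j)}=N_j\cup(N_{j-1}\cap L).$$
This is again a comparison. Indeed, compare $(f_{j-1},\varphi)$ and $(f'_{j-1},\psi)$ lexicographically, after replacing $\varphi$ by $-\infty$ if bit $j$ of $f$ is 0, and $\psi$ by $+\infty$ if bit $j$ of $f'$ is 1.

The map $L\mapsto L^{(j)}$ preserves inclusions and intersections. It sends the empty set to $N_j$, and sends both $A\times B$ and the complement of $N$ to $N_{j-1}$. Moreover, $L^{(j)}$ follows from $L$ and $N_{j-1}$. So, once the axioms are listed, $S$ further lines lead from $N_{j-1}$ to $N_j$. This proves the assertion.

At each branching, apply this to the smaller subtree to derive the inequality on the other side, and continue with the larger subtree. By induction, $T$ leaves require at most $(2d+2)\,T\,(t+2)^{\log_2T}$ lines. ∎

### 5.2. Proof of Theorem 4

We approximate the lines one at a time, as in the lower bounds for monotone real circuits [3, 16]. The use of spread families follows [1, 12], and the scoring of terms is close to that in [23]. Letting Alice hold a permutation, and treating frequently used switches separately, is modeled on the matching lower bound of Cavalar, Göös, Riazanov, Sofronova and Sokolov [6].

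**Lemma 6.** *Admissible assignments have the following properties.*

(a) *The empty assignment is admissible, and so is every restriction of an admissible assignment.*

(b) *Let $\rho$ be admissible, and let $p$ be at distance more than $\ell+1$ from its domain and from the special positions. Then $\rho$ stays admissible when $p$ is given any state.*

(c) *An admissible assignment extends admissibly to any set $P$ of at most $3w$ positions containing its domain.*

*Proof.* (a) Before the cut, the digraph is connected and Eulerian. Given a window, take a directed path from a position outside it to the tail of the sink edge. Label this path and the sink edge by 1, and everything else by 0. The statement about restrictions is immediate.

(b) If no edge at $p$ touches the window, take a labeling for $\rho$ and overwrite the four edges at $p$. Otherwise the window is touched by no edge fixed by $\rho$, nor by the source or sink edge. In the uncut digraph every face is bounded by a directed cycle. So every state at $p$ occurs in a zero-one circulation: the empty set, the set of all edges, or one face boundary. Take that circulation and overwrite the edges just listed.

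(c) Choose a row $R$ at distance more than $\ell$ from $P$ and from the special positions. We claim that some labeling agrees with the given assignment $\rho$ and is balanced outside $R$.

Otherwise, Hoffman's circulation theorem [22] gives a set $W$ of positions outside $R$ whose least possible inflow exceeds its greatest possible outflow, or vice versa. Passing to a component, assume that $W$ is connected. Equally many edges enter and leave $W$, and at most $12w+2$ edges have prescribed labels. So the violation forces $W$ to have fewer than $24w+4\le\ell$ boundary edges.

Every column meeting $W$ also meets $R$, and hence contains a boundary edge. Thus $W$ meets fewer than $\ell$ columns. It therefore misses a column, and by the same argument meets fewer than $\ell$ rows. Being connected, it lies in a window. This contradicts admissibility and proves the claim.

Extend $\rho$ by the states of this labeling on $P$. The labeling serves every window that misses $R$. For a window meeting $R$, change all labels on edges touching the window to 0. ∎

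The next lemma does not depend on the sizes of the alphabets. This is what makes long guesses harmless.

**Lemma 7.** *Let $\xi$ be a finite family of independent variables, each uniform on a finite set. For a partial assignment $U$, let $P(U)$ be the probability that $\xi$ satisfies $U$. Let $R$ be a random partial assignment to at most $h$ variables, with*
$$\Pr[U\subseteq R]\le\eta^{|U|}P(U)\quad\text{for all }U.$$
*If $r$ is a positive integer with $2r\eta h\le1$, then with probability at least $1-2^{-r}$, $\xi$ satisfies some assignment in the support of $R$.*

*Proof.* Put each variable independently and uniformly into one of $r$ classes $V_1,\dots,V_r$. Fix a class. The event that $U$ is satisfied and all its variables lie in this class has probability $Q(U)=r^{-|U|}P(U)$. Let $I_U$ be its indicator, and put $F=\mathbb E_R[I_R/Q(R)]$. Then $\mathbb EF=1$, and for an independent copy $R'$ of $R$,
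$$\mathbb EF^2\le\mathbb E\,\frac1{Q(R\cap R')}\le\mathbb E_R\sum_{U\subseteq R}\frac{\Pr[U\subseteq R']}{Q(U)}\le(1+r\eta)^h\le2.$$
So $F>0$ with probability at least $1/2$.

Let $\phi(V)$ be the probability that $\xi$ satisfies no assignment in the support whose variables all lie in $V$. The function $\phi$ is decreasing, and $\mathbb E\phi(V_i)\le1/2$. Given the classes, the $r$ failure events are independent. The indicators of class membership are negatively associated [10]. Hence all classes fail with probability
$$\mathbb E\prod_i\phi(V_i)\le\prod_i\mathbb E\phi(V_i)\le2^{-r}. \qquad ∎$$

Let $\mu$ be the uniform measure on $A$. For a set $K$ of $a$ position atoms and $c$ crossing atoms, put
$$\omega(K)=3^{-mc},\qquad \nu(K)=M^{-a}(m3^m)^{-c}.$$
A uniform $\beta$ accepts a term $K$ with probability at most $\omega(K)$. If $|K|\le3w$, then $\mu\{\alpha:K\subseteq\alpha\}\le2^{|K|}\nu(K)$.

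**Lemma 8.** *Let $A'\subseteq A$ have measure at least $2^{-w-1}$. For each $\alpha\in A'$, let $H(\alpha)\subseteq\alpha$ be a term of at most $2w$ atoms. Then there are a term $K$ with $|K|\le w$ and a nonempty set $A''\subseteq A'$ of inputs containing $K$, such that*
$$\Pr_\beta\big[\beta\text{ accepts }K\text{ but no }H(\alpha)\text{ with }\alpha\in A''\big]\le2^{-w^2}\omega(K).$$

*Proof.* The *cell* of a position atom is its switch. The cell of a crossing atom $(X,d,\tau,\gamma)$ is the pair $(X,d)$. For a term $K$ and a set $J$ of cells, let $A(K,J)$ consist of those $\alpha\in A'$ that contain $K$ and for which every cell of $J$ occurs in $H(\alpha)$.

Put $\kappa=w^4$ and $\lambda=w^9$, so that $m=\kappa\lambda$. Choose $K$, with $|K|\le3w$, and $J$ to maximize
$$\frac{\mu(A(K,J))\,\kappa^{|J|}}{\lambda^{|K|}\,\nu(K)}.$$
The maximum is at least $2^{-w-1}$ and at most $\kappa^{2w}(2/\lambda)^{|K|}$. Therefore $|K|\le w$.

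Let $\alpha$ be uniform in $A(K,J)$. By maximality, for any set $K'$ of at most $2w$ atoms outside $K$ and any set $J'$ of cells outside $J$,
$$\Pr\big[K'\subseteq\alpha\text{ and all cells of }J'\text{ occur in }H(\alpha)\big]\le\lambda^{|K'|}\,\nu(K')\,\kappa^{-|J'|}. \tag{4}$$

Call a switch *heavy* if it belongs to $J$ and does not occur in $K$. There are at most $2w$ heavy switches. Let $A''$ consist of those $\alpha\in A(K,J)$ that place them at distance more than $\ell+1$ from one another, from the positions of $K$, and from the special positions. Applying (4) to single atoms and pairs shows that the excluded fraction is $O(w^2\ell^2\lambda^2/M)=O(w^{-2})$. So (4) holds on $A''$ with an extra factor 2.

We now turn to Bob. At a crossing that occurs in $K$ or $J$, select the direction named there. This is unambiguous because $A(K,J)$ is nonempty. At every other crossing, select a direction by an auxiliary fair coin. By $(*)$, the states, the coins and the keys in the selected directions are independent and uniform.

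Fix the states of the heavy switches, the states of the switches in $K$, and the keys named in $K$, in any way that makes $\beta$ accept $K$. It suffices to bound the conditional failure probability by $2^{-w^2}$.

For $\alpha\in A''$ we define a partial assignment $R(\alpha)$ to the remaining variables. By Lemma 6(b), the fixed states form an admissible assignment at the positions where $\alpha$ places their switches. By Lemma 6(c), it extends admissibly to all positions of $K\cup H(\alpha)$. Let $R(\alpha)$ prescribe the new states of one such extension. For each crossing atom $(X,d,\tau,\gamma)$ of $H(\alpha)\setminus K$, let it also prescribe that the selected key of track $\tau$ is $\gamma$, and that the coin of $X$, if there is one, shows $d$. Then $|R(\alpha)|\le4w$, and if $R(\alpha)$ is satisfied, $\beta$ accepts $H(\alpha)$.

Let $U\neq\emptyset$ prescribe $a$ states, $b$ coins and $c$ keys. If $U\subseteq R(\alpha)$, then $a+b$ specified cells outside $J$ occur in $H(\alpha)$. In addition $c\le 2w$ and, for one of $2^c$ choices of directions, $\alpha$ contains $c$ specified atoms outside $K$. By (4),
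$$\Pr_{\alpha\in A''}[U\subseteq R(\alpha)]\le2\kappa^{-a-b}\Big(\frac{2\lambda}{m3^m}\Big)^c\le\Big(\frac{12}{\kappa}\Big)^{|U|}6^{-a}\,2^{-b}\,3^{-mc}.$$
Lemma 7 applies with $\eta=12/\kappa$, $h=4w$ and $r=w^2$. ∎

*Proof of Theorem 4.* Suppose that $L_1,\dots,L_S$ is a refutation with $S\le2^w$. We construct sets $A=A_0\supseteq A_1\supseteq\cdots$ and $B=B_0\supseteq B_1\supseteq\cdots$. We also construct terms $K_i(\alpha)\subseteq\alpha$ of at most $w$ atoms, for $\alpha\in A_i$, such that
$$\alpha\in A_i,\quad\beta\in B_i,\quad\beta\text{ accepts }K_i(\alpha)\quad\Longrightarrow\quad(\alpha,\beta)\in L_i. \tag{5}$$
For an axiom, use its witnesses and remove no inputs.

Let $L_i=\{\varphi\le\psi\}$ be a derived line. For $\alpha\in A_{i-1}$, let $H(\alpha)$ be the union of the terms chosen for its premises. For a term $K$ and a number $\theta$, let $E(K,\theta)$ be the set of those $\beta\in B$ that accept $K$ but accept no $H(\alpha)$ with $\alpha\in A_{i-1}$ and $\varphi(\alpha)\ge\theta$. The *score* $\theta(K)$ is the largest value $\theta$ of $\varphi$ with $\Pr[E(K,\theta)]\le2^{-w^2}\omega(K)$. If there is no such value, the score is $-\infty$.

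Obtain $B_i$ from $B_{i-1}$ by removing $E(K,\theta(K))$ for every term $K$ of at most $w$ atoms with a finite score. The weights $\omega$ of all single atoms sum to at most $M^2+2mw^C$. So the removed set has probability at most
$$2^{-w^2}(1+M^2+2mw^C)^w=2^{-w^2+O(w\log w)}.$$

Let $A_i$ consist of those $\alpha\in A_{i-1}$ that contain a term of at most $w$ atoms with score at least $\varphi(\alpha)$, and let $K_i(\alpha)$ be such a term. If $\beta\in B_i$ accepts it, then $\beta$ accepts $H(\alpha')$ for some $\alpha'\in A_{i-1}$ with $\varphi(\alpha')\ge\varphi(\alpha)$. Acceptance passes to subterms by Lemma 6(a). So $(\alpha',\beta)$ lies in the premises, and hence in $L_i$. Thus $\varphi(\alpha)\le\varphi(\alpha')\le\psi(\beta)$, which proves (5).

Furthermore, $\mu(A_{i-1}\setminus A_i)<2^{-w-1}$. Otherwise apply Lemma 8 to this difference, and let $\alpha$ minimize $\varphi$ on $A''$. Then $K\subseteq\alpha$ and $\theta(K)\ge\varphi(\alpha)$, contradicting $\alpha\notin A_i$. At the end we therefore have
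$$\mu(A_S)\ge\tfrac12,\qquad \Pr[\beta\notin B_S]\le2^{-w^2+O(w\log w)}.$$

Finally, choose $\beta$, $\pi$ and the tracks uniformly and independently, and give Alice the correct guess at every crossing. By $(*)$, the resulting $\alpha$ is uniform and independent of Bob's states. For $\alpha\in A_S$, Lemma 6 provides an admissible assignment to the positions of $K_S(\alpha)$. The states produce this assignment with probability at least $6^{-w}$.

So with probability at least $6^{-w}/2$, we have $\alpha\in A_S$ and $\beta$ accepts $K_S(\alpha)$. This exceeds $\Pr[\beta\notin B_S]$. By (5), some pair lies in $L_S=\emptyset$, a contradiction. ∎

## References

[1] R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, Ann. of Math. 194 (2021).

[2] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi and R. Robere, Stabbing planes, Proc. ITCS (2018).

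[3] C. Berg and S. Ulfberg, Symmetric approximation arguments for monotone lower bounds without sunflowers, Comput. Complexity 8 (1999).

[4] M. L. Bonet, T. Pitassi and R. Raz, Lower bounds for cutting planes proofs with small coefficients, J. Symb. Log. 62 (1997).

[5] S. R. Buss, Polynomial-size Frege and resolution proofs of st-connectivity and Hex tautologies, Theoret. Comput. Sci. 357 (2006).

[6] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov, Monotone circuit complexity of matching, preprint (2025).

[7] J. Chuzhoy, D. H. K. Kim and R. Nimavat, Almost polynomial hardness of node-disjoint paths in grids, Proc. STOC (2018).

[8] S. Dash, On the complexity of cutting-plane proofs using split cuts, Oper. Res. Lett. 38 (2010).

[9] S. F. de Rezende, D. Engström, Y. Ghannane, D. A. Janett and A. Riazanov, Average-case hardness of binary-encoded clique in proof and communication complexity, arXiv:2605.10941 (2026).

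[10] D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, Random Structures Algorithms 13 (1998).

[11] N. Fleming, D. Pankratov, T. Pitassi and R. Robere, Random Θ(log n)-CNFs are hard for cutting planes, Proc. FOCS (2017).

[12] A. Garg, M. Göös, P. Kamath and D. Sokolov, Monotone circuit lower bounds from resolution, Theory Comput. 16 (2020).

[13] N. Garg, V. V. Vazirani and M. Yannakakis, Primal-dual approximation algorithms for integral flow and multicut in trees, Algorithmica 18 (1997).

[14] M. Gläser and M. E. Pfetsch, Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, arXiv:2308.04320 (2023).

[15] P. Hrubeš and P. Pudlák, Random formulas, monotone circuits, and interpolation, Proc. FOCS (2017).

[16] S. Jukna, Combinatorics of monotone computations, Combinatorica 19 (1999).

[17] S. Jukna and G. Schnitger, Cutting planes cannot approximate some integer programs, Oper. Res. Lett. 40 (2012).

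[18] S. G. Kolliopoulos and C. Stein, Approximating disjoint-path problems using packing integer programs, Math. Program. 99 (2004).

[19] M. de Oliveira Oliveira and P. Pudlák, Representations of monotone Boolean functions by linear programs, Proc. CCC (2017).

[20] J. Pach and R. Wenger, Embedding planar graphs at fixed vertex locations, Graphs Combin. 17 (2001).

[21] P. Pudlák, Lower bounds for resolution and cutting plane proofs and monotone computations, J. Symb. Log. 62 (1997).

[22] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer (2003), Chapter 11.

[23] K. Sheshadri, Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares, arXiv:2607.23471 (2026).

[24] R. Tamassia and I. G. Tollis, Planar grid embedding in linear time, IEEE Trans. Circuits Syst. 36 (1989).
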